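\documentclass{amsart}

\usepackage{times}
\usepackage{booktabs}
\usepackage{hyperref}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\xc}{xc}
\DeclareMathOperator{\xcs}{xc*}
\newcommand{\R}{\mathbb{R}}
\newcommand{\unitvec}{\mathbf{e}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{definition}{Definition}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title[Extension Complexities of 4-Dimensional 0/1-Polytopes]{A Formula for the Extension Complexities of All
4-Dimensional 0/1-Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Oelze, Vandaele and Weltge determined by computer the extension complexity of every 0/1-polytope of dimension at most 4.
They found that it is always attained by a 0/1-polytope whose vertices project bijectively onto the given ones.
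We prove this without a computer and without enumerating the polytopes.
Their table of 202 values is replaced by one formula: with a single exception up to symmetry, the extension complexity
is the size of the best of three elementary constructions.
\end{abstract}

\maketitle

\section{Introduction}

\noindent
A polytope with many facets may be the shadow of a polyhedron with few.
An \emph{extension} of a polytope $P$ consists of a polyhedron $Q$ and a linear map $\pi$ with $\pi(Q)=P$.
Its \emph{size} is the number of facets of $Q$, and the least possible size is the \emph{extension complexity} $\xc(P)$.
Smallest extensions can behave in unexpected ways.
For some polytopes, each of them has a vertex that is not mapped to a vertex of $P$~\cite{PW}.

Oelze, Vandaele and Weltge~\cite{OVW} showed that nothing of this kind happens for $0/1$-polytopes of dimension at most
$4$.
They determined all extension complexities in this range and found that each is attained by a $0/1$-polytope $Q$ whose
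vertices are mapped bijectively to those of $P$.
Their proof is a computation.
It enumerates the $202$ affine equivalence classes in dimension $4$, searches for a small extension of each, and obtains
matching lower bounds by backtracking over fooling sets, rectangle coverings and refined rectangle coverings of the slack
matrices.

We know of no other proof.
Padrol~\cite{Padrol} classified the $d$-polytopes with at most $d+4$ vertices or facets by their extension complexity,
which in our setting covers those with at most eight vertices or facets.
Grande, Padrol and Sanyal~\cite{GPS} treated all hypersimplices, but refer to~\cite{OVW} and to a SAT solver for the
$4$-dimensional one.
Recent work~\cite{BVG,EKS} develops solver-based methods for computing covering bounds.

The aim of this paper is a proof that can be checked by hand.
We show that one of the following is a smallest extension of $P$: the polytope itself, an iterated pyramid over a product
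of two simplices, or the Cayley polytope of four parallel planar sections of $P$.
Up to symmetry there is one exception, for which we give an extension separately.
This yields a formula for $\xc(P)$ together with extensions of the required kind (Theorem~\ref{thm:main}).

The reason why no enumeration is needed is the following.
By Yannakakis' theorem~\cite{Yannakakis}, an extension of size $r$ provides $r$ nonnegative functions on the vertices of
$P$ that generate all valid inequalities.
If these functions satisfy at most one linear relation, they can be turned into a product extension.
Otherwise, an extension that beats our constructions has size $8$ or $9$.
So few functions can generate the eight inequalities $0\le x_i\le 1$ in only a few ways, and each of them leads back to
one of the constructions.
Apart from Yannakakis' theorem we use only basic facts on polytopes, as found in~\cite{Ziegler}.

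Section~\ref{sec:upper} contains the constructions and Section~\ref{sec:lower} the proof that they cannot be improved.
In Section~\ref{sec:results}, we state the resulting theorem and evaluate the formula on examples.

\subsection{Notation}
Throughout, $V\subseteq\{0,1\}^d$ with $d\le4$, and $P=\conv(V)$ has dimension $d$.
The set of missing points is $M:=\{0,1\}^d\setminus V$.
It \emph{contains an edge} of the cube if it contains both endpoints.
\emph{Symmetries} are compositions of coordinate permutations and flips $x_i\mapsto 1-x_i$.

A function on $V$ is \emph{affine} if it is the restriction of an affine function, and \emph{valid} if it is also
nonnegative.
For $d\geq1$, the extreme rays of the cone of valid functions are spanned by the \emph{facet functions}, that is, the
slacks of the facet-defining inequalities.
We consider facet functions up to positive factors.
The valid functions $x_i$ and $\bar x_i:=1-x_i$ are the \emph{literals} of the variable $x_i$.

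For $d=4$ and a chosen pair of coordinates, we write points as $(u,z)$, where $z$ consists of the chosen coordinates and
$u$ of the other two.
The four sets $V_z:=\{u:(u,z)\in V\}$ with $z\in\{0,1\}^2$ are the \emph{layers} of this pair.
We also regard them as subsets of $V$.
Finally, $\Delta_4$ is the simplex spanned by four unit vectors $\unitvec_z$, $z\in\{0,1\}^2$.

\section{Geometric Upper Bounds}
\label{sec:upper}

\noindent
In this section, we describe the extensions that will turn out to be optimal.
All of them have the following property, which was introduced in~\cite{OVW}.

\begin{definition}
An extension $(Q,\pi)$ of a $0/1$-polytope $P$ is a \emph{nice $0/1$-extension} if $Q$ is a $0/1$-polytope and $\pi$
maps the vertices of $Q$ bijectively onto those of $P$.
We write $\xcs(P)$ for the least size of such an extension.
\end{definition}

\begin{remark}
\label{rem:full}
As noted in~\cite{OVW}, it suffices to consider full-dimensional polytopes.
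A $0/1$-polytope $P'$ of dimension $d$ is affinely isomorphic to its projection $P$ onto $d$ suitable coordinates, say
$P'=\alpha(P)$.
If $(Q,\pi)$ is an extension of $P$, then $\{(\alpha(\pi(y)),y):y\in Q\}$ is an extension of $P'$ of the same size, and
it is nice if $Q$ is.
The same applies to $\alpha^{-1}$.
\end{remark}

\noindent
The sizes of our constructions are collected in one number.

\begin{definition}
\label{def:mu}
Let $\mu(P)$ be the smallest of the following numbers:
\begin{enumerate}
\item[(a)] the number of facets of $P$;
\item[(b)] $|A|+|B|+|V\setminus(A\times B)|$, where $A\times B\subseteq V$ is a product with respect to some division of
the coordinates into two groups;
\item[(c)] $4$ plus the number of edges of the Minkowski sum $S=\sum_z\conv(V_z)$, for $d=4$ and any pair of coordinates
for which $S$ is $2$-dimensional;
\item[(d)] $9$, if $d=4$ and $M=\{00,11\}\times\{00,11\}$ up to symmetry.
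\end{enumerate}
In (b) we allow $A=B=\emptyset$, so that $\mu(P)\le|V|$.
\end{definition}

\noindent
The extension behind (b) is a case of Balas' construction for unions~\cite{Balas}.
Adding points at a cost of one each is also the operation used most often in~\cite{OVW}.
The extension behind (c) is the classical Cayley embedding, see~\cite{HRS}.

\begin{proposition}
\label{prop:upper}
We have $\xc(P)\le\xcs(P)\le\mu(P)$.
\end{proposition}

\begin{proof}
For (a), take $Q=P$.

For (b), let $C=V\setminus(A\times B)$ and
\[
Q=\Big\{(\alpha,\beta,\gamma)\in\R^A_+\times\R^B_+\times\R^C_+ :
\sum\nolimits_a\alpha_a=\sum\nolimits_b\beta_b=1-\sum\nolimits_c\gamma_c\Big\}.
\]
Its vertices are the points $(\unitvec_a,\unitvec_b,0)$ and $(0,0,\unitvec_c)$.
The linear map $(\sum\alpha_aa,\sum\beta_bb)+\sum\gamma_cc$ sends them bijectively to $V$.

For (c), let $Q=\conv\{(u,\unitvec_z):(u,z)\in V\}$ and $\pi(u,\lambda)=(u,\sum\lambda_zz)$.
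This is a nice $0/1$-extension, and its section at $\lambda\in\Delta_4$ is $\sum\lambda_z\conv(V_z)$.
Each function
\[
h_z(a):=\min\{\langle a,u\rangle:u\in V_z\}
\]
is linear on the cone between two consecutive inner edge normals of $S$.
Hence $Q$ is described by $\lambda\in\Delta_4$ and one inequality $\langle a,u\rangle\ge\sum\lambda_zh_z(a)$ for each
inner edge normal $a$ of $S$.

For (d), let
\[
Q=\{(\kappa,\lambda)\in\Delta_4\times\Delta_4:\kappa_{00}+\kappa_{11}+\lambda_{00}+\lambda_{11}\le1\}.
\]
The left-hand side of the inequality is an integer at each vertex of $\Delta_4\times\Delta_4$ and changes by at most $1$
along each edge, so the cut creates no new vertex.
The vertices of $Q$ are thus the points $(\unitvec_u,\unitvec_z)$ with $(u,z)\in V$, and we take
$\pi(\kappa,\lambda)=(\sum\kappa_uu,\sum\lambda_zz)$.
\end{proof}

\noindent
We will mostly use (b) in the following form.

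\begin{lemma}
\label{lem:lines}
If $V$ is covered by $t$ parallel lines, then $\mu(P)\le t+2$.
\end{lemma}

\begin{proof}
A line contains at most two points of $V$.
If none of the lines contains two, then $\mu(P)\le|V|\le t$.
Otherwise the pairs have the form $\{v,v+w\}$ for a fixed $w\in\{0,\pm1\}^d$, and $w$ determines $v$ on the support of
$w$.
So the pairs form a product $A\times B$ with $|A|=2$, for which (b) is at most $2+t$.
\end{proof}

\section{Algebraic Lower Bounds}
\label{sec:lower}

\noindent
In this section, we show that $\xc(P)\ge\mu(P)$.
This is trivial for a point, so let $d\ge1$.

\subsection{Generators and Relations}
Our starting point is one direction of the factorization theorem; see also~\cite{FKPT}.

\begin{theorem}[Yannakakis~\cite{Yannakakis}]
For a polytope $P$ of dimension at least $1$, there are $\xc(P)$ nonnegative functions on its vertex set such that every
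facet function is a nonnegative combination of them.
\end{theorem}

\noindent
Choose \emph{generators} $f_1,\dots,f_r\colon V\to\R_+$ such that every valid function has a \emph{representation} as a
nonnegative combination of them, with $r$ as small as possible.
Then $r\le\xc(P)$.
For the rest of this section we assume that
\begin{equation}
\label{eq:assumption}
r<\mu(P),
\end{equation}
and we aim for a contradiction.
Lemma~\ref{lem:lines}, applied to a coordinate direction, gives $r\le2^{d-1}+1\le9$.

Among all choices of $r$ generators we take one for which the sum of the sizes of the supports is smallest.
Then
\begin{equation}
\label{eq:antichain}
\supp(f_j)\not\subseteq\supp(f_l)\qquad\text{for } j\ne l,
\end{equation}
since otherwise we could subtract from $f_l$ the largest multiple of $f_j$ that keeps it nonnegative.
We scale each generator to have maximum $1$.

Let $E$ be the linear span of the generators.
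It contains all affine functions, so its dimension is $d+1+e$ for some $e\ge0$.
A \emph{relation} is a vector $\rho\in\R^r$ with $\sum\rho_jf_j=0$.
If $k$ denotes the dimension of the space of relations, then
\[
r=d+1+e+k.
\]

For every literal $\ell$ we fix a representation with as few generators as possible, and denote its coefficient vector by
$c_\ell\in\R^r_+$.
We say that the generators used in it \emph{carry} $\ell$.
They vanish wherever $\ell$ does, and by Carath\'eodory's theorem they are linearly independent.
In particular, no generator carries both $x_i$ and $\bar x_i$.
Each of the vectors
\[
c^i:=c_{x_i}+c_{\bar x_i}
\]
represents the constant function $1$, so their differences are relations.

Conversely, the relations tell us which points belong to $V$, in the manner of Gale duality.

\begin{lemma}
\label{lem:closure}
Let $y\in\R^r_+$ be orthogonal to all relations, so that $\varphi(f_j)=y_j$ defines a linear functional on $E$.
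Let $v\in\{0,1\}^d$.
If $\varphi(1)>0$ and $\varphi(\ell)=0$ for all literals $\ell$ that vanish at $v$, then $v\in V$.
\end{lemma}

\begin{proof}
The sum of these literals is the Hamming distance from $v$.
Let $g_v$ be this sum minus $1$.
If $v\notin V$, then $g_v$ is valid and hence $\varphi(g_v)\ge0$.
But $\varphi(g_v)=-\varphi(1)<0$.
\end{proof}

\subsection{At Most One Relation}
Geometrically, $k\le1$ corresponds to extensions with at most $\dim(Q)+2$ facets.
These are projectively equivalent to iterated pyramids over products of two simplices, a fact on which Padrol's
classification~\cite{Padrol} is built.
For $0/1$-polytopes we can find such a product inside $V$.

\begin{lemma}
\label{lem:onerelation}
We have $e\ge1$ and $k\ge2$.
\end{lemma}

\begin{proof}
If $e=0$, then all generators are valid functions.
They must then include all facet functions, contrary to~\eqref{eq:assumption}.

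Suppose that $k\le1$.
Let $\rho$ span the relations and write $c^i=c^1+\tau_i\rho$.
Call a generator \emph{complete} if it carries a literal of every variable.
Its support is then a single point.
If all $c^i$ are equal, then the constant $1$ is a combination of complete generators, and $r\ge|V|\ge\mu(P)$.
Hence the sets $I$ and $J$ of indices at which $\tau_i$ is largest and smallest, respectively, are disjoint.

Let $f_j$ carry some literal without being complete.
The numbers $c^i_j=c^1_j+\tau_i\rho_j$, $i=1,\dots,d$, are nonnegative, and some but not all of them vanish.
So either $\rho_j>0$ and $f_j$ carries literals of exactly the variables outside $J$, or $\rho_j<0$ and $f_j$ carries
literals of exactly the variables outside $I$.
We call $f_j$ \emph{positive} or \emph{negative} accordingly.
We sort these generators into groups by the literals they carry outside $I\cup J$.

A positive $f_j$ and a negative $f_l$ from the same group determine a unique point $v\in\{0,1\}^d$ at which all their
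literals equal $1$.
Lemma~\ref{lem:closure}, with $y_j=-\rho_l$, $y_l=\rho_j$ and all other entries zero, shows that $v\in V$.
Thus a group with $s$ positive and $t$ negative generators determines a product $A\times B\subseteq V$ with $|A|\le s$ and
$|B|\le t$, where $B$ uses the coordinates in $J$.

Every $v\in V$ is the support of a complete generator or lies in one of these products.
Indeed, among the generators that are nonzero at $v$, one carries a literal with index in $I$ and one carries a literal
with index in $J$.
If neither is complete, then the first is positive, the second is negative, and together they determine $v$.

Since $r\le9$, all groups except a largest one satisfy $s+t\le4$ and hence $st\le s+t$.
So (b), applied to the product of a largest group (or to the empty product if there is no group), gives $\mu(P)\le r$.
\end{proof}

\noindent
We now have $d+4\le r\le2^{d-1}+1$.
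This leaves $d=4$ and
\[
(r,e,k)\in\{(8,1,2),\ (9,1,3),\ (9,2,2)\}.
\]

\subsection{Layers and Facets}
Assumption~\eqref{eq:assumption} implies $|V|\ge r+1$.
It also forces $V$ to be spread out over the cube.

\begin{lemma}
\label{lem:dense}
For every pair of coordinates the following holds.
\begin{enumerate}
\item[(i)] $M$ contains no two parallel edges, and no edge at all if $r=9$.
In particular, all layers are nonempty.
\item[(ii)] No three layers lie on parallel lines.
\item[(iii)] If $r=9$, then no three layers have just two points each, and $M$ is not contained in a $2$-face of the
cube.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:lines}, at least $r-1$ parallel lines are needed to cover $V$.
This gives (i).
In (ii), we may take the lines parallel to an edge or a diagonal of the unit square.
Three further lines cover the last layer, so six would suffice.

Let $r=9$.
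By (i), a layer with two points is a diagonal.
Among three diagonals two are parallel, and $1+1+2+3=7$ lines in their direction would cover $V$.
Finally, suppose that $x_1$ and $x_2$ are constant on $M$.
Then each layer of the pair $\{3,4\}$ is the square or one fixed triangle, and (c) gives $\mu(P)\le4+5$.
\end{proof}

\noindent
Call a literal \emph{short} if it is carried by at most two generators, and \emph{long} otherwise.
Call a pair of coordinates \emph{split} if the indicator functions $\lambda_z$ of its four layers are generators.
Since all layers are nonempty, we have two simple rules.
\begin{enumerate}
\item[(R1)] If a literal is carried by only one generator, then this generator equals the literal and carries no other
one.
\item[(R2)] If $x_i$ and $\bar x_i$ are short, $j\neq i$, and every generator carrying a literal of $x_i$ also carries one
of $x_j$, then $\{i,j\}$ is split.
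\end{enumerate}
For (R2), note that each literal of $x_i$ is the indicator function of the union of two layers, while each of its at most
two generators is supported in a single layer.

The next lemma is where the Cayley polytope appears.

\begin{lemma}
\label{lem:cayley}
If $e=1$, then no pair is split.
\end{lemma}

\begin{proof}
Suppose that a pair is split.
By Lemma~\ref{lem:dense}(ii), an affine function vanishing on three layers does not depend on $u$, and so it is zero.
Hence the $\lambda_z$ are not affine.
As $e=1$, every function in $E$ has the form $\langle a,u\rangle+b_z$ with a unique \emph{slope} $a\in\R^2$.
The four generators $\lambda_z$ have slope zero, and $S=\sum_z\conv(V_z)$ is $2$-dimensional by
Lemma~\ref{lem:dense}(ii).
We show that every inner edge normal $a$ of $S$ is, up to a positive factor, the slope of a generator.
Then (c) gives $\mu(P)\le r$.

There is a layer $V_z$ on which $\langle a,\cdot\rangle$ has two minimizers.
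By Lemma~\ref{lem:dense}(ii), $z$ has a neighbor $z'$ in the square such that $\langle a,\cdot\rangle$ is nonconstant on
$V_z$ or on $V_{z'}$.
Let $g$ be an affine function that equals $\langle a,u\rangle-h_z(a)$ on $V_z$ and $\langle a,u\rangle-h_{z'}(a)$ on
$V_{z'}$.
After adding a large multiple of the literal that vanishes on both layers, $g$ is valid.
It is positive at some point $w$ of these two layers, and so is some generator $f$ in a representation of $g$.
Now $f$ vanishes at the two minimizers in $V_z$, so its slope is a multiple of $a$.
It also vanishes at a minimizer in the layer of $w$, so the multiple is positive.
\end{proof}

\noindent
If many generators vanish on a facet, then few remain to describe it.
This way of counting also appears in~\cite[Lemma~2.1]{GPS}.
By a \emph{bipyramid} we mean $\{0,1\}^3$ without the three neighbors of one point, and by a \emph{tetrahedron} one of
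the two parity classes of $\{0,1\}^3$.

\begin{lemma}
\label{lem:facet}
Let $\ell$ be a literal such that $M$ contains no edge on which $\ell=0$, and let $F=\{v\in V:\ell(v)=0\}$.
Then $\ell$ is carried by at most $e+1$ generators.
If equality holds and $k=2$, then:
\begin{enumerate}
\item[(i)] $F$ is a $3$-cube, a bipyramid or a tetrahedron.
\item[(ii)] In the first two cases, the six generators that do not carry $\ell$ restrict on $F$ to the six facet functions
of $\conv(F)$.
\item[(iii)] If $F$ is a $3$-cube, then $1-\ell$ is short.
\end{enumerate}
\end{lemma}

\begin{proof}
The set $F$ arises from a $3$-cube by removing pairwise nonadjacent vertices.
One can remove nothing, one vertex, two at distance $2$, two at distance $3$, the three neighbors of a vertex, or a parity
class.
The resulting polytopes are $3$-dimensional and have $6$, $7$, $7$, $8$, $6$ and $4$ facets, respectively.
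So the restriction of $E$ to $F$ has dimension at least $4$, and the functions in $E$ that vanish on $F$ form a space of
dimension at most $e+1$.
This proves the first claim.

In the case of equality, all generators are affine on $F$.
Every valid function on $F$ extends to a valid function on $V$ by adding a large multiple of $\ell$.
Therefore each facet function of $\conv(F)$ is the restriction of one of the other $r-e-1=4+k=6$ generators.
This gives (i) and (ii).

The generators that carry $1-\ell$ vanish outside $F$, so they are among these six.
If $F$ is a $3$-cube, they restrict to multiples of literals without a common zero.
Two of these literals must be complementary, and the two corresponding generators already represent $1-\ell$.
\end{proof}

\subsection{Eight Generators}
For $r=8$ we use a linear dependence among the four representations $c^i$ of the constant function.

\begin{proposition}
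\label{prop:eight}
The case $r=8$ is impossible.
\end{proposition}

\begin{proof}
Here $e=1$ and $k=2$, so $c^1,\dots,c^4$ span a space of dimension at most $3$.
Take a minimal dependent subfamily, say $\sum_{i\in I}a_ic^i=0$ with all $a_i\ne0$, and divide $I$ into $I^+$ and $I^-$ by
the sign of $a_i$.
Both parts are nonempty, and a generator carries a literal with index in $I^+$ if and only if it carries one with index in
$I^-$.

We claim that all literals with index in $I$ are short.
Suppose that $4\in I$ and that $x_4$ is long.
Let $F_0$ and $F_1$ be the parts of $V$ with $x_4=0$ and $x_4=1$.
Three independent functions of the $6$-dimensional space $E$ vanish on $F_0$, so $F_0$ lies in a plane.
A plane through four vertices of the $3$-cube meets it in a face or a diagonal rectangle, and misses two parallel edges.
Hence $|F_0|\le3$ by Lemma~\ref{lem:dense}(i), and $M$ contains an edge with $x_4=0$ in each of the directions $1,2,3$.
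It follows that $|F_1|\ge6$ and that $M$ contains no edge with $x_4=1$.
Since $4\in I$, rule (R1) shows that $\bar x_4$ is carried by at least two generators.
By Lemma~\ref{lem:facet} for $\ell=\bar x_4$, the set $F_1$ is a $3$-cube and $x_4$ is short.
This proves the claim.

If $I^+$ or $I^-$ had only one element, then (R2) would give a split pair, contrary to Lemma~\ref{lem:cayley}.
So we may assume that $I^+=\{1,3\}$ and $I^-=\{2,4\}$.
By the minimality of $I$, the $c^i$ span a space of dimension $3$, and their differences span all relations.
Every representation of a valid function is therefore a linear combination of the vectors $c_\ell$.
As no generator is superfluous, each one carries a literal, and hence one with odd and one with even index.

There are eight generators and eight literals, and all literals are short.
So every generator carries exactly two literals, and every literal is carried by exactly two generators.
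According to the indices of its literals, each generator has type $12$, $23$, $34$ or $41$.
Each index occurs four times, so these types occur $p$, $4-p$, $p$ and $4-p$ times for some $p$.
By symmetry $p\ge2$, and $p\ne4$ by (R2) and Lemma~\ref{lem:cayley}.

The generators that are nonzero at a point $v\in V$ together carry exactly the four literals that equal $1$ at $v$.
So they include the types $12$ and $34$, or the types $23$ and $41$.
Thus $V$ is contained in the union of two products, one with factors of size at most $p$ and one with factors of size at
most $4-p$.
Since $|V|\ge9$, we get $p=3$, and $V$ lies in a $3\times3$ product together with one further point.
If $V$ contains this product, then (b) gives $\mu(P)\le6+1$.
Otherwise $|V|=9$ and $V$ contains a $2\times3$ product, so $\mu(P)\le5+3$.
Both bounds contradict~\eqref{eq:assumption}.
\end{proof}

\subsection{Nine Generators}
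From now on $r=9$.
Then $|V|\ge10$ and $M$ contains no edge, so Lemma~\ref{lem:facet} applies to every literal.
In particular, all literals are short if $e=1$.
The next two lemmas supply what we need for $e=2$.

\begin{lemma}
\label{lem:long}
At most one literal is long.
\end{lemma}

\begin{proof}
We may assume that $e=k=2$ and that $x_4$ is long.
Let $F_0,F_1\subseteq\{0,1\}^3$ again be the parts of $V$ with $x_4=0$ and $x_4=1$.
If $F_0$ is a bipyramid, we flip coordinates so that
\[
F_0=\{000,\,110,\,101,\,011,\,111\}.
\]
Its facet functions are $\bar x_i$ and $x_1+x_2+x_3-2x_i$ for $i=1,2,3$.
Each of them is positive at exactly one of the \emph{middle points} $110$, $101$, $011$.

First, suppose that $\bar x_4$ is long as well.
By Lemma~\ref{lem:facet}(iii), neither $F_0$ nor $F_1$ is a $3$-cube.
As $|V|\ge10$, both are bipyramids.
Let $F_1$ miss the neighbors of $q$.
Since $M$ contains no edge, $q$ and $000$ have no common neighbor, so up to symmetry $q=001$ or $q=111$.
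If $q=001$, then $V$ contains $\{01,10,11\}\times\{10,01\}$, and (b) gives $\mu(P)\le5+4$.
So $q=111$, and $x_1,x_2,x_3$ are facet functions of $\conv(F_1)$.

By Lemma~\ref{lem:facet}(ii), the representation of $\bar x_4$ writes the constant $1$ on $F_0$ as a combination of three
facet functions.
Exactly one of them is positive at each middle point, so any $\bar x_i$ among them has coefficient $1$.
Evaluating at $000$ shows that at most one $\bar x_i$ occurs.
Hence, of the three generators that carry neither $x_4$ nor $\bar x_4$, at least two restrict on $F_0$ to facet functions
of the form $\bar x_i$.
By symmetry, at least two restrict on $F_1$ to facet functions of the form $x_j$.
So one generator $f$ does both.
It is the only generator that restricts to the facet function $\bar x_i$ on $F_0$, so it carries $\bar x_i$ and vanishes
at $1111$.
This is impossible for a positive multiple of $x_j$ on $F_1$.

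Thus $\bar x_4$ is short.
Then $F_0$ is not a bipyramid, because two facet functions cannot cover the three middle points.
We have shown that every long literal has a short complement, and that its zero set in $V$ is a $3$-cube or a tetrahedron.
Suppose now that a literal of another variable, say $x_3$, is long too.
The zero sets of $x_3$ and $x_4$ share a layer, which has four points in a $3$-cube and two in a tetrahedron.
So both are $3$-cubes and $M$ lies in a $2$-face, or both are tetrahedra and three layers have two points each.
This contradicts Lemma~\ref{lem:dense}(iii).
\end{proof}

\begin{lemma}
\label{lem:nosplit}
No pair is split.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:cayley} we may assume that $e=k=2$.
Suppose that $\{3,4\}$ is split, and let $c^0$ be the coefficient vector of the representation $1=\sum_z\lambda_z$.
Since $M$ contains no edge, no $\lambda_z$ carries a literal of $x_1$ or $x_2$.

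Suppose that $c^1\ne c^2$.
Then $c^1-c^2$ and $c^1-c^0$ span the relations.
For $(u,z)\in V$ and any $z'$, take the vector of the values of the generators at $(u,z)$ and exchange the entries that
belong to $\lambda_z$ and $\lambda_{z'}$.
The result is still orthogonal to both relations, and Lemma~\ref{lem:closure} gives $(u,z')\in V$.
So all layers are equal.
As $M$ contains no edge, it is empty, contrary to Lemma~\ref{lem:dense}(iii).

Hence $c^1=c^2$.
By Lemma~\ref{lem:long} and (R2), the pair $\{1,2\}$ is split as well.
So the generators are the four $\lambda_z$, the four indicator functions $\kappa_u$ of the layers of $\{1,2\}$, and one
further function $f$.

View $V$ as the edge set of a bipartite graph between the four values of $u$ and the four values of $z$.
All degrees are at least $2$ and there are more than eight edges, so the graph is connected.
A function of the form $\alpha_u+\beta_z$ on $\{0,1\}^4$ is therefore determined by its values on $V$.
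These functions form a $7$-dimensional space, spanned by the $\kappa_u$ and $\lambda_z$, which we can thus identify with
$E$.
In particular $f=\alpha_u+\beta_z$ for suitable $\alpha,\beta$, and every representation holds on all of $\{0,1\}^4$.

For $m\in M$, consider a representation of the valid function $g_m$ from the proof of Lemma~\ref{lem:closure}.
Since $g_m(m)=-1$, it uses $f$, and $f(m)<0$.
The four neighbors of $m$ belong to $V$ and $g_m$ vanishes there, so $f$ vanishes there too.
Consequently, if $(u,z)\in M$, then $\alpha$ is strictly smaller at $u$ than at both neighbors of $u$ in the square, and
likewise for $\beta$ and $z$.
The set $U$ of all $u$ occurring in $M$ thus consists of one point or of two opposite points, and so does the
corresponding set $Z$.

Let $(u,z),(u',z')\in M$, and let $z^*$ be a common neighbor of $z$ and $z'$.
Then $\alpha_u=-\beta_{z^*}=\alpha_{u'}$, so $f(u',z)=f(u,z)<0$ and $(u',z)\in M$.
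This shows that $M=U\times Z$.
By Lemma~\ref{lem:dense}(iii), both factors have two elements.
But then (d) gives $\mu(P)\le9$.
\end{proof}

\begin{proposition}
\label{prop:nine}
The case $r=9$ is impossible.
\end{proposition}

\begin{proof}
We claim that every short literal has a \emph{private} generator, which carries it and no other short literal.
Suppose that $x_4$ is short and has none.
By (R1), it is carried by two generators $f$ and $f'$, and these carry short literals $\ell$ and $\ell'$ of other
variables.
No point of $V$ satisfies $x_4=1$ and $\ell=\ell'=0$.
Since $M$ contains no edge, $\ell$ and $\ell'$ are complementary, say $\ell=x_3$ and $\ell'=\bar x_3$.
Hence $f=x_3x_4$ and $f'=\bar x_3x_4$.
As $x_3$ is short, $x_3=\alpha f+\beta h$ for another generator $h$ and $\alpha,\beta>0$.
On the support of $f$ we have $\beta h=1-\alpha$, so~\eqref{eq:antichain} forces $\alpha=1$ and $h=x_3\bar x_4$.
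In the same way $\bar x_3\bar x_4$ is a generator.
This contradicts Lemma~\ref{lem:nosplit} and proves the claim.

By Lemma~\ref{lem:long}, we may assume that all literals other than $x_4$ are short.
Suppose that $\sum a_ic^i=0$.
A private generator of $\bar x_4$ carries no other literal at all, so $a_4=0$.
Private generators of $x_1,x_2,x_3$ then give $a_1=a_2=a_3=0$.
So the $c^i$ are linearly independent.
This implies $k=3$ and $e=1$, and hence all eight literals are short.

Choose a private generator for each literal, and let $f$ be the ninth generator.
The private generator of $\ell$ is a positive multiple of $\ell-\alpha_\ell f$ for some $\alpha_\ell\ge0$.
Since $e=1$, it follows that $f$ is not affine.
Moreover, every valid function is a nonnegative combination of literals plus a multiple of $f$, and this multiple must be
zero.
So $P$ is the cube and $\mu(P)\le8$, a contradiction.
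\end{proof}

\section{Evaluation \& Results}
\label{sec:results}

\noindent
Lemma~\ref{lem:onerelation} and Propositions~\ref{prop:eight} and~\ref{prop:nine} refute
assumption~\eqref{eq:assumption}.
Together with Proposition~\ref{prop:upper} and Remark~\ref{rem:full}, this proves:

\begin{theorem}
\label{thm:main}
Every full-dimensional $0/1$-polytope $P\subseteq\R^d$ with $d\le4$ satisfies
\[
\xc(P)=\xcs(P)=\mu(P).
\]
In particular, the extension complexity of any $0/1$-polytope of dimension at most $4$ is attained by a nice
$0/1$-extension. \qed
\end{theorem}

\subsection{Values Up to Dimension 3}
The number (b) is smaller than $|V|$ only if $V$ contains a $2\times3$ product.
For $d\le3$ this happens for the triangular prism, the cube with one vertex removed, and the cube, where (b) gives $5$, $6$
and $6$.
So $\xc(P)$ is the smaller of the numbers of vertices and facets, except for the cube with one vertex removed, where it is
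$6$.

\subsection{Values in Dimension 4}
The numbers (b) and (c) can be read off from $V$.
For (b), it suffices to consider $|V|$, the bound of Lemma~\ref{lem:lines}, and products of two triangles or squares in
complementary pairs of coordinates.
For (c), the edges of $S$ correspond to those of the eight nonzero vectors $a\in\{0,\pm1\}^2$ for which
$\langle a,\cdot\rangle$ has two minimizers in some layer.

Table~\ref{tab:examples} illustrates the formula and plays no role in the proof.
Its values agree with the corresponding rows of~\cite[Table~3]{OVW}, from which we took the facet numbers; we have not
repeated the comparison for all $202$ rows.
The ID used there is $\sum_{v\in V}2^{b(v)}$ with $b(v)=\sum_iv_i2^{i-1}$.
Polytope $6014$ is the $4$-dimensional hypersimplex of~\cite{GPS}.
Polytope $28662$ is the exception (d).
For $27606$ and $32766$, the rectangle covering number is only $9$ according to~\cite{OVW}.

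\begin{table}[ht]
\small
\begin{tabular}{rlrrrr}
\toprule
ID & missing points $x_1x_2x_3x_4$ & (a) & (b) & (c) & $\xc$ \\
\midrule
6014  & 0000, 1110, 1101, 1011, 0111, 1111 & 10 & 9  & 10 & 9 \\
27606 & 0000, 1100, 1010, 0101, 0011, 1111 & 14 & 10 & 12 & 10 \\
7167  & 0101, 1011, 0111, 1111             & 11 & 9  & 8  & 8 \\
15869 & 1000, 1001, 0111, 1111             & 10 & 9  & 8  & 8 \\
27135 & 1001, 0101, 0011, 1111             & 12 & 10 & 9  & 9 \\
28662 & 0000, 1100, 0011, 1111             & 12 & 10 & 10 & 9 \\
16383 & 0111, 1111                         & 9  & 9  & 8  & 8 \\
28671 & 0011, 1111                         & 10 & 9  & 9  & 9 \\
32511 & 0001, 1111                         & 10 & 10 & 10 & 10 \\
32766 & 0000, 1111                         & 10 & 10 & 10 & 10 \\
32767 & 1111                               & 9  & 10 & 9  & 9 \\
65535 & none                               & 8  & 8  & 8  & 8 \\
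\bottomrule
\end{tabular}
\medskip
\caption{The best values of (a), (b) and (c) for some $4$-dimensional $0/1$-polytopes}
\label{tab:examples}
\end{table}

\section{Outlook}

\noindent
Our argument works because Lemma~\ref{lem:lines} bounds the extension complexity by $10$, only two more than the number of
literals.
A better extension would have $e+k\le4$, and the representations of the literals then control almost all of its structure.
In dimension $5$, the same bound is $18$ while there are ten literals, so $e+k$ could be as large as $11$.
Deciding whether $\xc(P)=\xcs(P)$ still holds there seems to require both further constructions and the use of further
valid inequalities.

\begin{thebibliography}{99}

\bibitem{BVG}
T.~Baeckelant, A.~Vandaele, and N.~Gillis.
Computing lower bounds on the nonnegative rank via non-convex optimization solvers.
arXiv:2605.14058, 2026.

\bibitem{Balas}
E.~Balas.
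Disjunctive programming.
\emph{Ann. Discrete Math.}, 5:3--51, 1979.

\bibitem{EKS}
T.~Engel, T.~Kalinowski, and M.~Schymura.
Computing lower bounds on the non-negative rank via SAT solvers.
arXiv:2610.11950, 2026.

\bibitem{FKPT}
S.~Fiorini, V.~Kaibel, K.~Pashkovich, and D.~O. Theis.
Combinatorial bounds on nonnegative rank and extended formulations.
\emph{Discrete Math.}, 313:67--83, 2013.

\bibitem{GPS}
F.~Grande, A.~Padrol, and R.~Sanyal.
Extension complexity and realization spaces of hypersimplices.
arXiv:1601.02416, 2016.

\bibitem{HRS}
B.~Huber, J.~Rambau, and F.~Santos.
The Cayley trick, lifting subdivisions and the Bohne--Dress theorem on zonotopal tilings.
\emph{J. Eur. Math. Soc.}, 2:179--198, 2000.

\bibitem{OVW}
M.~Oelze, A.~Vandaele, and S.~Weltge.
Computing the extension complexities of all 4-dimensional 0/1-polytopes.
arXiv:1406.4895, 2014.

\bibitem{Padrol}
A.~Padrol.
Extension complexity of polytopes with few vertices or facets.
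arXiv:1602.06894, 2016.

\bibitem{PW}
K.~Pashkovich and S.~Weltge.
Hidden vertices in extensions of polytopes.
\emph{Oper. Res. Lett.}, 43(2):161--164, 2015.

\bibitem{Yannakakis}
M.~Yannakakis.
Expressing combinatorial optimization problems by linear programs.
\emph{J. Comput. System Sci.}, 43(3):441--466, 1991.

\bibitem{Ziegler}
G.~M. Ziegler.
\emph{Lectures on Polytopes}.
Graduate Texts in Mathematics 152, Springer, 1995.

\end{thebibliography}

\end{document}
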